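# Efficiency without Deficit in Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks on which social networks a seller can afford to give her item to the highest bidder while rewarding the buyers who spread the news of the sale. We assume i.i.d. valuations with a monotone hazard rate, mean one and support starting at zero. A network with $n$ buyers is *$b$-branching* if every buyer whose diffusion critical sequence has length $t$ controls access to at most $nb^{-t}$ buyers.

The answer changes at $b=e$. For $b\ge e$, the VCG mechanism has no expected deficit. On the same networks, a new prior-independent mechanism is efficient, individually rational and Bayesian incentive compatible, and has no deficit at any bid profile. For $1<b<e$, efficiency and expected budget balance are incompatible in the worst case, and we determine the least worst-case expected welfare loss on large networks. It is $\Theta(\log n/n)$ with dominant strategies, attained by the information diffusion mechanism. It is $\Theta(n^{-1-\ln b})$ with Bayesian incentives, attained by a second new mechanism that uses the prior. The lower bounds hold for exponential valuations on trees.

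## Introduction

In a diffusion auction, a seller knows only her neighbors in a social network and relies on buyers to invite other buyers. Li et al. (2017) introduced this model and compared two mechanisms. The Vickrey-Clarke-Groves (VCG) mechanism is efficient, but on a line of buyers it can run a deficit proportional to the length of the line. Their information diffusion mechanism (IDM) avoids the deficit and gives up efficiency. Lee (2017) also found that VCG overpays for referrals. Takanashi et al. (2019) and Li, Hao, and Zhao (2020) then proved that no mechanism is efficient, incentive compatible, individually rational and weakly budget balanced on all inputs.

Later work accepts this impossibility. It gives up either truthful bidding (Lee 2017; Jeong and Lee 2024) or efficiency (Li et al. 2019; Zhang et al. 2026). Priors on valuations have mainly been used to raise revenue (Bhattacharyya et al. 2022; Zhang, Zheng, and Zhao 2023; Huang et al. 2025).

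A line, however, is an unusual social network. How quickly must a network branch for an efficient auction to pay for itself? A rough calculation suggests the answer. Take $n$ buyers with exponential valuations on a $b$-ary tree. The winner pays about $\ln n$. She has about $\log_b n$ ancestors, and VCG pays each of them about the gap between the two highest bids, whose mean is $1$. Income and rewards therefore balance at $b=e$.

We prove this threshold for general networks and find the optimal loss below it. Valuations are i.i.d. with a monotone hazard rate (MHR), mean one and support starting at zero. We allow the seller to demand an expected revenue of at least a share $\rho\in[0,1)$ of the optimal expected welfare, so $\rho=0$ means no expected deficit. For $b>1$, put
$$\lambda=(1-\rho)\ln b .$$
Our results are as follows.

- On every $b$-branching network with $b\ge e$, VCG earns in expectation at least the share $1-1/\ln b$. Thus no welfare need be lost when $\lambda\ge1$.
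- On the same networks, our *harmonic rebate mechanism* is efficient and guarantees the same share. It never runs a deficit there, and it does not need to know the distribution. Truthful bidding is always optimal, and inviting all neighbors is optimal in expectation over the other valuations.
- When $\lambda<1$, IDM meets the revenue target on large $b$-branching networks and loses $O(\log n/n)$ in expected welfare. Our *bid credit mechanism*, which knows the distribution and is Bayesian incentive compatible, meets the target and loses only $O(n^{-1-\lambda})$.
- Both rates are optimal for their incentive notions up to constant factors, already for exponential valuations on trees and even among randomized mechanisms. In particular, the constant $e$ and the share $1-1/\ln b$ cannot be improved.

Testing for efficient implementation through the expected VCG surplus is classical (Williams 1999). So is comparing mechanisms by their rate of convergence to efficiency (Satterthwaite and Williams 2002). Yenmez (2026) studies self-financing trade in buyer-seller networks without invitations. The closest threshold that we know is at branching factor $2$ in query incentive networks (Kleinberg and Raghavan 2005), where agents forward a query and do not bid. With a fixed set of independent bidders, Bayesian incentives give no advantage over dominant strategies (Manelli and Vincent 2010; Gershkov et al. 2013). Our two rates show that they do once bidders must invite each other.

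The next section gives the model. We then analyze VCG, present the two mechanisms, prove the lower bounds, and close with open questions.

## The Model

A *network* $G$ consists of a seller with one item, a set $N$ of $n=|G|$ buyers, and a neighbor set for each agent. Links may be directed, and every buyer is reachable from the seller. The seller values the item at zero and informs her neighbors. An informed buyer $i$ with valuation $v_i$ submits a bid and invites a subset of her neighbors, or stays out and gets utility zero.

A mechanism sees only the informed buyers, their invitations and their bids. It chooses winning probabilities $\pi_i$ with $\sum_i\pi_i\le1$ and expected payments $p_i$. The utility of $i$ is $\pi_iv_i-p_i$, and the revenue is $\sum_ip_i$. We write $v_B^*$ for the highest bid in a set $B$, with $v^*_\emptyset=0$.

Following Li et al. (2017), $i$ is a *diffusion critical node* of $j\neq i$ if every path from the seller to $j$ passes through $i$. The set $d_i$ consists of $i$ and the buyers for whom she is critical, and $-d_i=N\setminus d_i$. The *diffusion critical sequence* $C_i$ lists the critical nodes of $i$ in order, followed by $i$. We call $t_i=|C_i|$ the *level* of $i$ and put $k_i=n-|d_i|$. We use two facts.

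**(F1)** Criticality is the ancestor relation of a tree, the dominator tree. Hence the sets $d_i$ on one level are disjoint.

**(F2)** If $i$ invites fewer neighbors, the set of informed buyers can only shrink, while $C_i$ and the sets $-d_j$ for $j\in C_i$ stay the same. Indeed, neither a simple path to $i$ nor a path avoiding $j$ uses a link out of $i$.

**Definition 1.** For $b>1$, a network is *$b$-branching* if $|d_i|\le n\,b^{-t_i}$ for every buyer $i$.

A complete $b$-ary tree rooted at the seller is $b$-branching. So is any network with at least $b$ buyers and no critical nodes. Adding links between existing agents preserves the property, since it can only reduce $|d_i|$ and $t_i$. A line with the seller at one end is not $b$-branching for any $b>1$.

**Definition 2.** A distribution $F$ is *MHR* if it is the law of $g(Z)$, where $Z$ is exponential with mean one and $g$ is continuous, concave and strictly increasing with $g(0)=0$. We scale money so that $F$ has mean one.

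These are the distributions on an interval $[0,\bar v)$, possibly unbounded, with a nondecreasing hazard rate. Throughout, valuations are drawn independently from an MHR distribution $F$, and bids lie in $[0,\bar v)$.

**Definition 3.** A mechanism is *efficient* if a highest bidder always wins. It is *individually rational* (IR) if a truthful bid always gives nonnegative utility. It is *incentive compatible* (IC) if bidding truthfully and inviting all neighbors is optimal whatever the others do.

**Definition 4.** A mechanism is *Bayesian incentive compatible* (BIC) on $G$ if, for every buyer and every valuation of hers, bidding truthfully and inviting all neighbors maximizes her expected utility when the others do the same.

The expectation is over the other valuations only. There is no prior on networks, and buyers may know $G$. A deviation may produce a network that is not $b$-branching.

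We use the envelope formula of Myerson (1981). If truthful bidding is optimal and a bid $y$ wins with probability $\pi(y)$, then utility satisfies $u(v)=u(0)+\int_0^v\pi(y)\,dy$. This applies both for fixed bids of the others and in expectation over them.

For real $x\ge0$, let
$$W(x)=\int_0^{\bar v}\big(1-F(v)^x\big)\,dv .$$
Then $W(n)$ is the optimal expected welfare. The *loss* $L(G)$ of a mechanism is $W(n)-\mathbb E\sum_i\pi_iv_i$ under truthful play.

For exponential valuations, $W$ is the harmonic function $H(x)=\sum_{j\ge1}\big(\frac1j-\frac1{j+x}\big)$. It satisfies $H(x)-H(x-1)=1/x$ and $H(y)-H(x)\le\ln(y/x)$ for $0<x\le y$. Also $\ln n+\frac12\le H(n)\le\ln n+1$. Put $\sigma(x)=W(x)/H(x)$.

Constants in $O$, $\Omega$ and $\Theta$ depend only on $b$ and $\rho$.

## VCG in Branching Networks

Two lemmas underlie all our upper bounds. The first is a known comparison of MHR order statistics with exponential ones (see Barlow and Proschan 1966). We include a proof because we need real arguments.

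**Lemma 1.** *The function $\sigma$ is nonincreasing, and $\sigma(1)=1$. Hence, for $0\le x\le y$ with $y>0$,*
$$W(y)-W(x)\le\sigma(y)\big(H(y)-H(x)\big).$$

*Proof.* With $q=1-e^{-z}$, we have $W(x)=\int_0^\infty g'(z)(1-q^x)\,dz$. The ratio $(1-q^x)/(1-q^y)$ is the slope of the chord of the concave function $u\mapsto u^{x/y}$ over $[q^y,1]$, so it is nonincreasing in $z$. So is $g'$. Two nonincreasing functions have nonnegative covariance. Applying this under the density $(1-q^y)/H(y)$ gives $W(x)\ge W(y)H(x)/H(y)$. Finally, $W(1)=H(1)=1$. ∎

**Lemma 2.** *Let $c_b=b/(2(b-1)^2)$. In a $b$-branching network, $t_i\le\log_bn$ and $k_i\ge(1-1/b)n$ for all $i$. For every real $\tau\ge0$,*
$$\sum_{i:\,t_i\le\tau}\big(H(n)-H(k_i)\big)\le\tau+c_b .$$
*If $b\ge e$, the sum over all buyers is at most $(\ln n+\frac12)/\ln b$.*

*Proof.* The first two claims follow from $1\le|d_i|\le nb^{-t_i}$. For a buyer on level $t$, put $y_i=|d_i|/n\le b^{-t}$. Then
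$$H(n)-H(k_i)\le-\ln(1-y_i)\le y_i+\frac{y_i^2}{2(1-y_i)}\le y_i\Big(1+\frac1{2(b^t-1)}\Big).$$
By (F1), the $y_i$ on one level sum to at most $1$. Since $b^t-1\ge(b-1)b^{t-1}$, summing over levels gives $\tau+c_b$.

For the last claim, take $\tau=\log_bn$. The inequality $\ln b\le(b-1)/\sqrt b$ gives $c_b\ln b\le\sqrt b/(2(b-1))$, which is at most $\frac12$ for $b\ge e$. ∎

Li et al. (2017) show that VCG is efficient, IR and IC, and that it gives buyer $i$ the utility $v_N^*-v_{-d_i}^*$.

**Theorem 1.** *For MHR valuations on a $b$-branching network with $b\ge e$, the expected revenue of VCG is at least $(1-1/\ln b)\,W(n)\ge0$.*

*Proof.* Revenue is welfare minus total utility, so its expectation is
$$W(n)-\sum_i\big(W(n)-W(k_i)\big).\tag{1}$$
By Lemmas 1 and 2, the sum is at most $\sigma(n)(\ln n+\frac12)/\ln b\le W(n)/\ln b$. ∎

Thus VCG pays for itself on every complete ternary tree. For exponential valuations, the sum in (1) is at least $\sum_i|d_i|/n$, which is the average level. On a complete binary tree this is $\log_2n-O(1)$, so the expected deficit of VCG grows without bound.

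## Harmonic Rebate Mechanism

Even when $b\ge e$, VCG loses money at some bid profiles, because its rewards grow with the highest bid while its income does not. We remove this risk by tying rewards to the second price.

Rebates proportional to the second highest of the other bids are due to Bailey (1997) and Cavallo (2006). With their equal coefficients, invitations can be unprofitable (Gu et al. 2023). The new ingredient here is the choice of coefficients.

**Definition 5 (Harmonic Rebate Mechanism, HRM).** Compute $n$ and each $k_i$ in the reported network, and run a second price auction among all informed buyers. In addition, pay each buyer $i$ with $k_i\ge2$ the fraction
$$\gamma_i=\frac{H(n-1)-H(k_i)}{H(n-1)-1}$$
of the second highest bid among the buyers other than $i$.

A buyer who is critical for nobody has $k_i=n-1$ and gets no rebate.

As an example, let the seller have three neighbors, each with three children. Then $n=12$, and each neighbor has $k_i=8$ and $\gamma_i\approx0.15$. Suppose the three highest bids are $10$, $4$ and $3$, made by leaves in different branches. VCG collects $4$ and pays $6$ to the winner's parent. HRM collects $4$, pays about $0.6$ to each of the three neighbors, and keeps about $2.2$.

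**Theorem 2.** *HRM is efficient and IR, and truthful bidding is optimal for any invitations and any bids of the others. For every MHR distribution:*

1. *HRM is BIC on every network in which all $k_i\ge2$. This includes all $e$-branching networks and all networks in which the seller has at least three neighbors.*
2. *On a $b$-branching network with $b\ge e$, its revenue at every bid profile is at least $1-1/\ln b$ times the second highest bid. Its expected revenue is at least $(1-1/\ln b)W(n)$.*

*Proof.* A rebate is nonnegative and does not depend on the recipient's bid. The opening claims therefore follow from the properties of the second price auction.

*Part 1.* Fix $i$. By (F2), $k=k_i$ does not depend on her invitations. If they leave her with $m$ rivals, where $k\le m\le n-1$, her expected utility from a truthful bid is
$$\int_0^{v_i}F(v)^m\,dv+\gamma(m)S(m),\qquad\gamma(m)=1-\frac{H(k)-1}{H(m)-1}\in[0,1].\tag{2}$$
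Here $S(m)$ is the expected second highest of $m$ valuations. We show that (2) is nondecreasing in $m$.

Let $\Delta(m)=W(m)-W(m-1)$. From $m-1$ to $m$ rivals, the integral in (2) falls by at most $\Delta(m)$.

The expected gap between the two highest of $m$ valuations is
$$W(m)-S(m)=m\Delta(m)=\int_0^\infty g'(z)\,m(1-e^{-z})^{m-1}e^{-z}\,dz .$$
This is the mean of $g'$ at the maximum of $m$ exponential variables, so it is nonincreasing in $m$. By Lemma 1, it is at most $W(m)/H(m)$. Therefore
$$S(m)-S(m-1)\ge\Delta(m),\qquad S(m)\ge m\Delta(m)\big(H(m)-1\big).$$
For $m>k$, direct calculation gives
$$\gamma(m)-\gamma(m-1)=\frac{1-\gamma(m-1)}{m\,(H(m)-1)} .$$
So the expected rebate rises by
$$\begin{aligned}&\gamma(m-1)\big(S(m)-S(m-1)\big)+\big(\gamma(m)-\gamma(m-1)\big)S(m)\\&\qquad\ge\gamma(m-1)\Delta(m)+\big(1-\gamma(m-1)\big)\Delta(m)=\Delta(m).\end{aligned}$$
Hence inviting all neighbors is optimal.

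An $e$-branching network has $n\ge3$, so $k_i\ge3(1-1/e)>1$. If the seller has three neighbors, at least two of them lie in $-d_i$.

*Part 2.* Let $\Gamma=\sum_i\gamma_i$. The revenue is at least $1-\Gamma$ times the second highest bid. We claim that
$$1-\Gamma\ge\Big(1-\frac1{\ln b}\Big)\frac{H(n)}{H(n)-1}.\tag{3}$$
If $n\le7<e^2$, all buyers are on level one and $\Gamma=0$. Then (3) follows from $\ln b\le\ln n\le H(n)$.

If $n\ge8$, then $H(n-1)-\ln n\ge H(7)-\ln8>\frac12$. Lemma 2 gives
$$\sum_i\big(H(n-1)-H(k_i)\big)=\sum_i\big(H(n)-H(k_i)\big)-1\le\frac{H(n-1)}{\ln b}-1 .$$
This yields (3) with $H(n-1)$ in place of $H(n)$, which is stronger.

The pointwise bound follows from (3). So does the bound in expectation, since $S(n)\ge W(n)(H(n)-1)/H(n)$. ∎

## Bid Credit Mechanism

We now turn to $\lambda<1$, where the rewards for exact efficiency can exceed the seller's budget. We first measure how well IDM does.

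We need three results of Li et al. (2017). IDM is IR and IC. It always has a winner $w$, and $v_w\ge v^*_{-d_w}$. Its revenue is $v^*_{-d_j}$, where $j$ is the first buyer in the critical sequence of the highest bidder.

**Theorem 3.** *For MHR valuations on a $b$-branching network, IDM has loss at most $\frac b{b-1}\cdot\frac{\log_bn+c_b}{n}$ and expected revenue at least $\big(1-\frac{1+c_b}{H(n)}\big)W(n)$.*

*Proof.* At each valuation profile, the welfare lost is at most
$$\sum_i\mathbf 1\{v_i\ge v^*_{-d_i}\}\,\big(v_N^*-v^*_{-d_i\cup\{i\}}\big).$$
By symmetry among the buyers of $-d_i\cup\{i\}$, the term for $i$ has mean $(W(n)-W(k_i+1))/(k_i+1)$. Lemmas 1 and 2 now give the loss bound.

The revenue equals $v_N^*-\sum_{i:t_i=1}(v_N^*-v^*_{-d_i})$. The same lemmas with $\tau=1$ give the revenue bound. ∎

IDM occasionally lets a critical node beat a much higher bid. Our next mechanism gives her a small advantage against all bids instead, so that the welfare cost is of second order. Buyers near the seller would need a large advantage, so they are paid in cash for as many levels as the budget allows.

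**Definition 6 (Bid Credit Mechanism, BCM).** The parameters are $F$, $\rho$ and $K=c_b+3$. In the reported network, call $i$ *shallow* if
$$t_j\le(1-\rho)\ln(k_j+1)-K\quad\text{for all }j\in C_i,$$
and *deep* otherwise. Give $i$ the weight
$$\omega_i=\begin{cases}\dfrac1n&\text{if $i$ is shallow,}\\[2ex]\dfrac1{k_i+1}\displaystyle\prod_{j\in C_i\setminus\{i\},\ j\text{ deep}}\frac{k_j}{k_j+1}&\text{if $i$ is deep.}\end{cases}$$
A bid $y$ by $i$ has *score* $F(y)^{1/\omega_i}$. The highest score wins, with ties broken in a fixed order. The winner pays the infimum of her winning bids. In addition, each shallow buyer $i$ receives $W(n-1)-W(k_i)$ in cash.

The scores are the keys used for weighted sampling by Efraimidis and Spirakis (2006). Shares that do not fall when an agent recruits appear in lottery trees (Douceur and Moscibroda 2007) and in network redistribution (Gu et al. 2023). Our weights are the winning probabilities of a rule that prefers the eligible buyer closest to the seller, as do IDM and the auction of Zhang, Zheng, and Zhao (2023).

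**Lemma 3.** *In every network, $\sum_i\omega_i=1$.*

*Proof.* Rank the buyers uniformly at random, and call $i$ a *leader* if she is ranked above all of $-d_i$. Anyone ranked above a leader $i$ lies in $d_i$, so the leaders lie on one critical sequence. Select the first deep leader on it. If there is none, select the top-ranked buyer, who is a leader and hence shallow. We show that $i$ is selected with probability $\omega_i$.

If a shallow buyer $i$ is top-ranked, all leaders lie in $C_i$ and are shallow. So she is selected exactly when she is top-ranked, which has probability $1/n$.

A deep buyer $i$ is selected exactly when she is a leader and no other deep member of $C_i$ is. A buyer $j\in C_i$ is a leader with probability $1/(k_j+1)$, independently of the order within $-d_j$. That order determines which earlier members of $C_i$ are leaders. These events are therefore independent, and the probability is $\omega_i$. ∎

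**Lemma 4.** *For positive weights $\omega_1,\dots,\omega_n$ with sum one,*
$$W(n)-\sum_i\omega_iW(1/\omega_i)\le\frac6n\sum_i(n\omega_i-1)^2 .$$

*Proof.* Let $x\ge1$ and $u=-x\ln F(v)$. Since $u^2\le8(e^{u/2}-1)$, Lemma 1 gives
$$-x^2W''(x)=\int_0^{\bar v}u^2e^{-u}\,dv\le8\big(W(x)-W(x/2)\big)\le8\ln2<6 .$$
The second derivative of $\omega W(1/\omega)$ is $W''(1/\omega)/\omega^3\ge-6/\omega$. Hence $\omega W(1/\omega)+6\omega\ln\omega$ is convex on $(0,1]$. By Jensen's inequality, the left side of the lemma is at most
$$6\sum_i\omega_i\ln(n\omega_i)\le6\sum_i\omega_i(n\omega_i-1)=\frac6n\sum_i(n\omega_i-1)^2 .\qquad∎$$

**Theorem 4.** *Let $F$ be MHR, $b>1$, $0\le\rho<1$ and $\lambda=(1-\rho)\ln b<1$. BCM is IR, and it is BIC on every network. On $b$-branching networks its loss is $O(n^{-1-\lambda})$, and its expected revenue is at least $\rho W(n)$ once $n\ge n_0(b,\rho)$.*

*Proof. Incentives.* Weights and cash do not depend on bids. The allocation is monotone, the winner pays her threshold, and cash is nonnegative. So BCM is IR and truthful bidding is optimal.

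The score of a truthful buyer $j$ is at most $z\in[0,1]$ with probability $z^{\omega_j}$. Put $x_i=1/\omega_i$. By Lemma 3, a bid $y$ by $i$ wins with probability $F(y)^{x_i-1}$.

By (F2), a buyer's invitations do not affect whether she is deep. If she is deep, they do not affect her weight either, so her expected utility does not depend on them. If she is shallow and has $m$ rivals, her expected utility is
$$\int_0^{v_i}F(v)^m\,dv+W(m)-W(k_i)=v_i+\int_{v_i}^{\bar v}\big(1-F(v)^m\big)\,dv-W(k_i).$$
This is nondecreasing in $m$. Hence BCM is BIC.

*Loss.* Buyer $i$ contributes $\mathbb E[v_iF(v_i)^{x_i-1}]=\omega_iW(x_i)$ to the expected welfare, so Lemma 4 bounds the loss. Shallow buyers contribute zero to that bound. Put $\eta=1-1/b$. For a deep buyer, Lemma 2 and $k_i+1\le n$ give
$$-\frac{\log_bn}{\eta n}\le n\omega_i-1\le\frac{|d_i|}{\eta n}.$$
Every deep buyer has level above $\tau_0=(1-\rho)\ln(\eta n)-K$. By (F1),
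$$\sum_{i\text{ deep}}\Big(\frac{|d_i|}n\Big)^2\le\sum_{t>\tau_0}b^{-t}=O(n^{-\lambda}).$$
The loss is thus $O(n^{-1-\lambda}+n^{-2}\log^2n)=O(n^{-1-\lambda})$.

*Revenue.* The expected revenue is $W(n)$ minus three terms, which we bound for large $n$.

- The loss is at most $1/H(n)\le\sigma(n)$.
- Apart from cash, buyer $i$ has expected utility $W(x_i)-W(x_i-1)\le\omega_i\sigma(x_i)$. Since $x_i\ge\eta n$, these utilities sum to at most $\sigma(\eta n)\le W(n)/H(\eta n)\le2\sigma(n)$.
- Shallow buyers have level at most $(1-\rho)\ln n-K$. By Lemmas 1 and 2, their cash totals at most $\sigma(n)\big((1-\rho)\ln n-3\big)$.

The three terms sum to at most $(1-\rho)\sigma(n)\ln n\le(1-\rho)W(n)$. ∎

## Lower Bounds

In this section valuations are exponential and networks are undirected trees rooted at the seller. We show that the rates in Theorems 3 and 4 are optimal.

Fix a mechanism, a tree $G$ and a cutoff $z_i>0$ for each buyer under consideration. Let $M_i$ be the highest valuation of the others, and let $\pi_i^G(y)$ be the probability that $i$ wins with bid $y$, given their valuations. Define the *distortion*
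$$\varepsilon_i^G=\int_0^{z_i}\big|\pi_i^G(y)-\mathbf 1\{y>M_i\}\big|\,dy ,$$
which is a function of the other valuations. Lemma 5 shows that distortion costs welfare. Lemma 6 shows that rewards can be reduced only through distortion.

**Lemma 5.** $\sum_ie^{-z_i}\,\mathbb E\big[(\varepsilon_i^G)^2\big]\le8L(G)$.

*Proof.* At a profile without ties, consider
$$\sum_{i\in N}|v_i-M_i|\cdot\big|\pi_i-\mathbf 1\{v_i>M_i\}\big| .$$
The term of the highest bidder is at most the welfare lost at this profile. So is the sum of all other terms. The expectation is therefore at most $2L(G)$.

The density of $v_i$ is at least $e^{-z_i}$ on $[0,z_i]$. If $0\le f\le1$ has integral $\varepsilon$, then $\int f(y)|y-M_i|\,dy\ge\varepsilon^2/4$, the minimum being attained by the indicator of an interval centered at $M_i$. Hence the term of $i$ has expectation at least $e^{-z_i}\mathbb E[(\varepsilon_i^G)^2]/4$. ∎

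Let $G^i$ be $G$ without the proper descendants of $i$. This is the network the mechanism sees if $i$ does not invite her children. Put
$$M_i'=v^*_{-d_i},\qquad D_i=\min(z_i,M_i)-\min(z_i,M_i').$$
Let $u_i^0$ be the truthful utility of $i$ in $G$ when $v_i=0$, as a function of the other valuations.

**Lemma 6.** *If the mechanism is IR and IC, then at every valuation profile*
$$u_i^0\ge D_i-\varepsilon_i^G-\varepsilon_i^{G^i}.$$
*If it is IR, and BIC on $G$ and $G^i$, the inequality holds in expectation. Moreover,*
$$\mathbb ED_i\ge(|d_i|-1)\big(1/|G|-e^{-z_i}\big).$$

*Proof.* Let $v_i=z_i$. By the envelope formula, the truthful utility of $i$ in $G$ is at most $u_i^0+(z_i-M_i)^++\varepsilon_i^G$. By the same formula and IR, her truthful utility in $G^i$ is at least $(z_i-M_i')^+-\varepsilon_i^{G^i}$. Under IC, the first utility is at least the second, which gives the inequality. Under BIC, apply the same argument to expected utilities.

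For the last claim, put $j=|d_i|-1$. Then $\mathbb ED_i=\int_0^{z_i}(F^{k_i}-F^{k_i+j})\,dy$. The integral over $[0,\infty)$ is $H(k_i+j)-H(k_i)\ge j/|G|$. The integrand is at most $je^{-y}$, so the part beyond $z_i$ is at most $je^{-z_i}$. ∎

A mechanism tailored to one tree could save on rewards by punishing a buyer whose children are missing. We rule this out by pruning a tree at random, so that the punishment also falls on many honest buyers.

**Theorem 5.** *Let valuations be exponential, $b>1$, $0\le\rho<1$ and $\lambda=(1-\rho)\ln b<1$. Consider an IR mechanism, possibly randomized. Suppose that on every sufficiently large $b$-branching tree $G$ it is BIC and has expected revenue at least $\rho W(|G|)$. Then, for every sufficiently large $n$, some $b$-branching tree $G$ with $n\le|G|\le5n$ has*
$$L(G)=\Omega(n^{-1-\lambda}).$$
*If the mechanism is IC, some such tree has $L(G)=\Omega(\log n/n)$.*

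*Proof.* Put $\theta=(1+\lambda)/2<1$. The construction uses an integer height $1\le h\le\theta\log_bn$ and numbers $\delta_1,\dots,\delta_h\in(0,1)$, which we choose separately for the two bounds. A buyer on level $t\le h$ gets the cutoff $z_i=\ln(5n/\delta_t)$.

*Step 1: the base tree.* For $t\le h$, let $n_t=4\cdot2^{\lceil t\log_2b\rceil}$, so that $4b^t\le n_t<8b^t$. In the tree $T$, the seller has $n_1$ children. A buyer on level $t<h$ has $n_{t+1}/n_t$ children, and a buyer on level $h$ has $\lceil4n/n_h\rceil$ children, which are leaves.

Call the buyers on levels $1,\dots,h$ *inner*. There are $O(n^\theta)$ of them, so $4n\le|T|\le5n$ for large $n$. Every buyer satisfies
$$|d_i|\le|T|\,b^{-t_i}/4 .\tag{4}$$
For inner buyers this follows from $|d_i|\le|T|/n_{t_i}$. For leaves it follows from $b^{h+1}\le n$, which holds for large $n$.

A *pruning* of $T$ marks some inner buyers as silent and deletes their proper descendants. Call a pruning $G$ *admissible* if $|G|\ge|T|/4$, and *good* if $|G|\ge|T|/2$. By (4), admissible prunings are $b$-branching and have between $n$ and $5n$ buyers. If $G$ is good, then every $G^i$ is admissible.

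Let $L$ be the largest loss over admissible prunings. From now on, sums over $i$ range over the inner buyers of $G$.

*Step 2: choosing a pruning.* Make each inner buyer on level $t$ silent independently with probability
$$\mu_t=\frac1{12}\Big(\frac1h+\frac1{(h+1-t)^2}\Big).$$
A given buyer is deleted with probability at most $\sum_t\mu_t\le\frac14$. By Markov's inequality, the pruning $G$ is good with probability at least $\frac12$.

Neither the event $i\in G$ nor the tree $G^i$ depends on whether $i$ is silent, and $G=G^i$ when she is. So every nonnegative function $f$ satisfies
$$\mu_{t_i}\,\mathbb E_G\big[\mathbf 1\{i\in G\}f(G^i)\big]\le\mathbb E_G\big[\mathbf 1\{i\in G\}f(G)\big].$$
Take $f(G)=\mathbf 1\{G\text{ admissible}\}\,e^{-z_i}\mathbb E[(\varepsilon_i^G)^2]$ and sum over $i$. By Lemma 5, the right side sums to at most $8L$. Hence some good pruning $G$ satisfies
$$\sum_ie^{-z_i}\mathbb E[\alpha_i^2]\le8L,\qquad\sum_i\mu_{t_i}e^{-z_i}\mathbb E[\beta_i^2]\le16L,\tag{5}$$
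where $\alpha_i=\varepsilon_i^G$ and $\beta_i=\varepsilon_i^{G^i}$. The first inequality is Lemma 5 itself. Fix this $G$.

*Step 3: the budget.* By the envelope formula and IR, the buyers' total expected utility is at least $\sum_i\mathbb Eu_i^0$. The revenue target therefore gives
$$\sum_i\mathbb Eu_i^0\le(1-\rho)H(|G|)\le\lambda\log_bn+3 .\tag{6}$$
On each level $t\le h$, the numbers $|d_i|-1$ sum to at least $|G|-O(n^\theta)$. Also $e^{-z_i}\le\delta_t/|G|$. So Lemma 6 gives, for large $n$,
$$\sum_i\mathbb ED_i\ge\sum_{t=1}^h(1-\delta_t)-1 .\tag{7}$$

*Step 4: Bayesian incentives.* Choose $h=\lceil\lambda\log_bn\rceil+6$, which is at most $\theta\log_bn$ for large $n$, and $\delta_t=\mu_t$. Lemma 6, (6) and (7) give $\sum_i\mathbb E[\alpha_i+\beta_i]\ge1$. By the Cauchy-Schwarz inequality and (5),
$$1\le\Big(\sum_i\frac{e^{z_i}}{\mu_{t_i}}\Big)\Big(\sum_i\mu_{t_i}e^{-z_i}\mathbb E\big[(\alpha_i+\beta_i)^2\big]\Big)\le5n\sum_{t=1}^h\frac{n_t}{\mu_t^2}\cdot48L .$$
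Since $\mu_t\ge1/(12(h+1-t)^2)$,
$$\sum_{t=1}^h\frac{n_t}{\mu_t^2}=O\Big(\sum_{t=1}^hb^t(h+1-t)^4\Big)=O(b^h)=O(n^\lambda).$$
Thus $L=\Omega(n^{-1-\lambda})$.

*Step 5: dominant strategies.* Choose $h=\lfloor\theta\log_bn\rfloor$ and $\delta_t=\delta=(1-\lambda)/4$. Then $(1-\delta)\theta>\lambda$ and $e^{z_i}=O(n)$.

Let $I_i=\mathbf 1\{M_i>M_i'\}$. When $I_i=0$, we have $D_i=0\le u_i^0$. The pointwise form of Lemma 6 therefore gives $u_i^0\ge D_i-I_i(\alpha_i+\beta_i)$. With (6) and (7),
$$\sum_i\mathbb E[I_i\alpha_i]+\sum_i\mathbb E[I_i\beta_i]\ge(1-\delta)h-\lambda\log_bn-4=\Omega(h).\tag{8}$$

For the first sum, $\mathbb EI_i=(|d_i|-1)/(|G|-1)$, so $\sum_i\mathbb EI_i\le h$. By Cauchy-Schwarz and (5), the first sum is $O(\sqrt{hnL})$.

For the second sum, $\beta_i$ depends only on the valuations in $-d_i$. Given these, $I_i=1$ has probability at most $|d_i|e^{-M_i'}$. The variable $e^{-M_i'}$ is the minimum of $k_i$ uniform variables on $[0,1]$, so its second moment is at most $2/k_i^2$. Since $G$ is good, (4) gives $k_i\ge|G|/2$. Hence
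$$\mathbb E[I_i\beta_i]\le\sqrt8\,\frac{|d_i|}{|G|}\sqrt{\mathbb E[\beta_i^2]} .$$
Now $\sum_i(|d_i|/|G|)^2\le\sum_{t\ge1}b^{-t}=O(1)$. Also $\sum_i\mathbb E[\beta_i^2]=O(hnL)$, by (5) and $\mu_t\ge1/(12h)$. By Cauchy-Schwarz, the second sum is $O(\sqrt{hnL})$ as well.

So (8) gives $h=O(\sqrt{hnL})$, that is, $L=\Omega(h/n)=\Omega(\log n/n)$. ∎

**Corollary 1.** *Fix $b>1$ and $0\le\rho<1$. Consider IR mechanisms, which may depend on $F$, whose expected revenue is at least $\rho W(|G|)$ on all sufficiently large $b$-branching networks $G$. Measure the loss in the worst case over MHR distributions and $b$-branching networks with at least $n$ buyers. As $n\to\infty$, the best achievable loss is as follows.*

| Incentives | $\lambda\ge1$ | $\lambda<1$ |
|---|---|---|
| IC | $0$ (VCG) | $\Theta(\log n/n)$ (IDM) |
| BIC on $b$-branching networks | $0$ (VCG or HRM) | $\Theta(n^{-1-\lambda})$ (BCM) |

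*Proof.* The condition $\lambda\ge1$ means that $b\ge e$ and $\rho\le1-1/\ln b$, so Theorems 1 and 2 apply. The last column follows from Theorems 3, 4 and 5. ∎

## Conclusions and Future Work

For i.i.d. MHR valuations, an efficient diffusion auction can finance itself on all $b$-branching networks, for all such distributions, exactly when $b\ge e$. In that range, a second price auction with harmonic rebates does so at every bid profile, with Bayesian incentives to invite. Below the threshold, IDM is optimal up to a constant factor among dominant-strategy mechanisms, and bid credits improve on it by a polynomial factor that is also optimal.

Several questions remain. BCM uses the distribution and meets its revenue target only in expectation, and we do not know whether a prior-independent mechanism can attain its rate. Our lower bounds use exponential valuations, so distributions with lighter tails may have smaller thresholds. It would also be useful to find the threshold when neighbors have correlated valuations or when several items are for sale.
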